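# How Many Gradients Determine a Convex Function?

Claude

*Autonomous unpublished manuscript*

## Abstract

First-order convex fitting (FCF) constructs a convex function with prescribed subgradients at finitely many points. The fit is rarely unique, even modulo constants. We ask how many adaptively chosen subgradients determine a Lipschitz convex function of $d$ variables to uniform accuracy $\varepsilon$, up to an additive constant, when no function value is ever observed. We find the exact order for every fixed $d\ge2$ and every confidence level. For $d\ge3$ it is $\Theta(\varepsilon^{-d/2})$, the same as when values are revealed. The plane is exceptional: deterministic algorithms need $\Theta(\varepsilon^{-1}\log^2(1/\varepsilon))$ queries and randomized algorithms need $\Theta(\varepsilon^{-1}(\log\log(1/\varepsilon))^2)$, against $\Theta(\varepsilon^{-1})$ with values.

The upper bounds assume no smoothness, while the lower bounds hold for smooth, strongly convex functions. The same rates give the number of posted prices needed to recover a buyer's concave valuation from her purchases.

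## 1 Introduction

A seller of $d$ divisible goods posts a price vector $p$, and a buyer with a concave valuation $v$ picks a bundle $x$ maximizing $v(x)-p\cdot x$. The seller learns that $p$ is a supergradient of $v$ at $x$, but never sees $v(x)$. Motivated by this situation, Dawkins, Han, and Xu (2022) studied *first-order convex fitting*. Given pairs $(x_i,p_i)$, their algorithm solves a linear system for the unknown heights of the tangent planes and returns the maximum of these planes.

The system usually has many solutions. One reason is harmless: adding a constant changes no gradient, which led Dawkins, Han, and Xu to measure learning by the error in the gradient. But solutions can also disagree about *differences* of values. A difference $v(x)-v(x')$ is what the buyer would pay to exchange one bundle for another, and it is the basic quantity of welfare analysis. This suggests the following question.

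> How many gradients must we observe, at points of our choice, before the data determine all differences of function values to within $\varepsilon$? What does it cost never to see a value?

### 1.1 Our Results and Techniques

Table 1 summarizes the answer. Our main theorem also gives the dependence on the failure probability, which interpolates between the last two rows.

| Information | $d=2$ | $d\ge3$ |
|---|---|---|
| Values and gradients | $\varepsilon^{-1}$ | $\varepsilon^{-d/2}$ |
| Gradients only, randomized | $\varepsilon^{-1}(\log\log\frac1\varepsilon)^2$ | $\varepsilon^{-d/2}$ |
| Gradients only, deterministic | $\varepsilon^{-1}(\log\frac1\varepsilon)^2$ | $\varepsilon^{-d/2}$ |

*Table 1: Query complexity in fixed dimension. Every entry is tight up to constant factors.*

Without values, the heights at two distant points must be compared through a chain of observations, and uncertainty accumulates along the chain. We therefore arrange the observations in a hierarchy of roads, with long roads sampled densely and short roads sparsely. For $d\ge3$ the shortest roads dominate the cost. For $d=2$ all scales contribute equally. To handle kinks, we lay the roads out in the coordinate $x+\nabla f(x)$. This coordinate cannot be queried directly, but we show that a warm-started ellipsoid method follows a road with $O(1)$ queries per step.

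The planar lower bound rests on a geometric fact. Given any $k$ points in the unit square, some function with bounded second derivatives has zero gradient at all of them and still oscillates by $\Omega(\log^2k/k)$. Against randomized algorithms we hide such functions in many small blocks, each receiving polylogarithmically many queries. This is the source of the iterated logarithm.

### 1.2 Related Work

A fit exists exactly when the data are cyclically monotone (Rockafellar 1966). The closest work on how much fits can differ is by Ford (2026), in the language of Kantorovich potentials. He describes the admissible heights through chains of observations, and shows that a grid of spacing $\varepsilon$ determines them to within $O(\varepsilon)$. This corresponds to $O(\varepsilon^{-d})$ queries, the best earlier bound we know for our problem. Our inequality (2) is the one-step case of his chain bound.

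In one variable, computing $f(1)-f(0)$ from $f'$ means integrating a monotone function. This takes $\Theta(\varepsilon^{-1})$ deterministic queries (Kiefer 1957) and $\Theta(\varepsilon^{-2/3})$ randomized ones (Novak 1992). With values, $O(\varepsilon^{-1/2})$ queries recover all of $f$ (Rote 1992). In several variables, the exponent $d/2$ is familiar from polytope approximation (Dudley 1974), for which Kamenev (1999) analyzes adaptive schemes. Bonito et al. (2026) study the recovery of convex functions from values at fixed sites. In these multivariate settings, heights are available.

Several of our tools are classical. The coordinate $x+\nabla f(x)$ is due to Minty (1962), and a net in this coordinate is the analogue of Dudley's construction. Our subroutine adapts the shallow-cut rounding method of Grötschel, Lovász, and Schrijver (1988). Reusing a rounding along a slowly changing sequence is familiar from annealing (Kalai and Vempala 2006). Averaging over independent bumps goes back to Bakhvalov (1959). Finally, Lemma 2 passes through the branched transport cost with exponent $1/2$, which is known to be critical in the plane (Bernot, Caselles, and Morel 2009). Aldous (2008) builds hierarchical networks whose cost has a logarithmic factor at this exponent. We prove directly the lower estimate that we need.

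## 2 The Problem of First-Order Convex Recovery

Fix $d\ge2$ and a convex body $X$ (compact, with nonempty interior) inside the Euclidean unit ball $\mathbb B\subset\mathbb R^d$. Implicit constants depend only on $d$ and $X$. Let $\mathcal F$ be the class of convex $1$-Lipschitz functions on $X$.

A *pair* of $f\in\mathcal F$ is $a=(x,p)$ with $x\in X$, $p\in\partial f(x)$ and $|p|\le1$. Every $x\in X$ belongs to a pair. A *query* at $x$ returns an arbitrary such $p$. We write $\operatorname{osc}g=\sup g-\inf g$.

**Problem (First-Order Convex Recovery).** *Determine the least number $N(\varepsilon,\delta)$ such that some adaptive, possibly randomized algorithm makes at most $N(\varepsilon,\delta)$ queries and, for every $f\in\mathcal F$, outputs $h$ with $\Pr[\operatorname{osc}_X(f-h)>\varepsilon]\le\delta$.*

Given observed pairs $a_i=(x_i,p_i)$, call $c=(c_i)$ *feasible* if $c_i-c_j\ge p_j\cdot(x_i-x_j)$ for all $i,j$. The *FCF fits* of Dawkins, Han, and Xu are the functions
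$$h_c(x)=\max_i\,[c_i+p_i\cdot(x-x_i)],\qquad c\text{ feasible}.$$

For pairs $a=(x,p)$ and $a'=(x',p')$, define the *remainder* $R_a(y)=f(y)-f(x)-p\cdot(y-x)\ge0$ and the *gap*
$$w(a,a')=R_a(x')+R_{a'}(x)=(p-p')\cdot(x-x').$$
In terms of the offsets $u_i=c_i-f(x_i)$, we have
$$h_c(x)-f(x)=\max_i\,[u_i-R_{a_i}(x)].\tag{1}$$
Feasibility reads $u_i-u_j\ge-R_{a_j}(x_i)$, and so it implies
$$|u_i-u_j|\le w(a_i,a_j).\tag{2}$$

## 3 A Complete Characterization of the Query Complexity

**Theorem 1.** *There is $\varepsilon_0=\varepsilon_0(X)>0$ such that, uniformly for $0<\varepsilon\le\varepsilon_0$ and $0\le\delta\le1/3$,*
$$N(\varepsilon,\delta)=\begin{cases}\Theta\big(\varepsilon^{-1}\log^2K\big),&d=2,\\ \Theta\big(\varepsilon^{-d/2}\big),&d\ge3,\end{cases}\qquad\text{where }K=\min\Big\{\frac1\varepsilon,\ \ln\frac1{\varepsilon\delta}\Big\}.$$
*For $\delta=0$ we set $K=1/\varepsilon$. In that case the bound is attained by a deterministic algorithm, and every FCF fit $h_c$ of its data satisfies $\operatorname{osc}(f-h_c)\le\varepsilon$.*

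Three remarks precede the proof. First, the randomized algorithm also outputs an FCF fit, but it must choose the heights $c$ with care.

Second, the logarithms are not caused by kinks. The hard functions are $\frac14$-strongly convex and have $\frac34$-Lipschitz gradients.

Third, the deterministic rates require adaptivity. A fixed set of $o(\varepsilon^{-d})$ points misses some closed ball of radius $3\varepsilon$ in $X$. If $y$ is its center, then $|x-y|$ and $\max\{|x-y|,3\varepsilon\}$ give the same answers, and no output is accurate for both.

### 3.1 Proof of Theorem 1: Necessity

Let $\Omega=(0,1)^d$. A *bump* is a $C^1$ function on $\mathbb R^d$ that vanishes outside $\Omega$ and has a $4$-Lipschitz gradient.

**Definition 1.** *A finite family $\mathcal U$ of bumps* hides height $\Delta$ from $k$ queries *if, for every set $P$ of at most $k$ points, some $U\in\mathcal U$ has $\nabla U=0$ on $P$ and $\max U\ge\Delta$.*

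Fix an axis-parallel cube $Q\subseteq X$ of side $\tau$, and cut it into $B=b^d$ *blocks* of side $\sigma=\tau/b$. Give the block with lowest corner $y$ a *label* $U_y\in\mathcal U\cup\{0\}$, and put
$$f(x)=\frac{|x|^2}4+\sum_y\frac{\sigma^2}{16}\,U_y\Big(\frac{x-y}\sigma\Big).\tag{3}$$
The gradient of the sum is $\frac14$-Lipschitz and vanishes on block boundaries, so its norm is at most $\sigma/8\le\frac14$. Hence $f\in\mathcal F$, and $f$ has the regularity stated in the second remark.

**Lemma 1.** *Suppose that $\mathcal U$ hides height $\Delta$ from $k$ queries, that $B\ge20$, and that $\sigma^2\Delta>32\varepsilon$. Consider any algorithm making at most $(k+1)B/8$ queries. For some $f$ of the form (3), its output satisfies*
$$\Pr[\operatorname{osc}_Q(f-h)>\varepsilon]\ge\tfrac12\min\{1,\ B/(16|\mathcal U|)\}.$$

*Proof.* Choose the labels independently. Each is $0$ with probability $1/2$ and is otherwise uniform in $\mathcal U$. Every label then has probability at least $\beta=1/(2|\mathcal U|)$. It suffices to bound the average failure probability of a deterministic algorithm.

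Call a block *quiet* if its interior receives at most $k$ queries and all their answers are consistent with the label $0$. At most $B/8$ blocks receive more than $k$ queries. By Hoeffding's inequality, at least $B/4$ labels are $0$ with probability at least $1-\exp(-B/8)\ge0.9$. In that event at least $B/8$ blocks are quiet.

Condition on a transcript with at least $B/8$ quiet blocks. This fixes $h$. Each answer depends on at most one label, so the labels remain independent, and each consistent label has conditional probability at least $\beta$.

In a quiet block, both $0$ and some $U$ with $\max U\ge\Delta$ are consistent. The difference of the two resulting functions has oscillation at least $\sigma^2\Delta/16>2\varepsilon$ on the closed block. Thus one of these two labels forces failure, whatever the other labels are. The overall failure probability is therefore at least
$$0.9\,\big(1-(1-\beta)^{B/8}\big)\ge\tfrac12\min\{1,\beta B/8\}.\qquad\square$$

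**The case $d\ge3$.** A single bump with positive maximum hides a constant height from $k=0$ queries. Lemma 1 applies with $b=\Theta(\varepsilon^{-1/2})$. It shows that $B/8=\Theta(\varepsilon^{-d/2})$ queries leave failure probability at least $1/2$.

**The case $d=2$.** For a finite $P\subset\Omega$ and $x\in\Omega$, let $\varphi_P(x)$ be the minimum of $\sum_{i=1}^{n}|x_i-x_{i-1}|^2$ over all chains with $x_0=x$, $x_1,\dots,x_{n-1}\in P$ and $x_n\in\partial\Omega$. Set $\varphi_P=0$ on $\partial\Omega$.

**Lemma 2.** *There is an absolute constant $\alpha>0$ such that, for all large $k$ and all $P\subset\Omega$ with $|P|\le k$, some $x\in\Omega$ has $\varphi_P(x)\ge\alpha\ln^2k/k$.*

*Proof.* Let $m=\lfloor\sqrt k\rfloor$, let $G$ be the set of cell centers of the $m\times m$ grid in $\Omega$, and let $V=P\cup G$. Join each $v\in V$ by an edge to a successor $v'\in(V\setminus\{v\})\cup\partial\Omega$ satisfying $\varphi_V(v)=|v-v'|^2+\varphi_V(v')$. Since $\varphi_V$ strictly decreases, following successors gives a route from each point to $\partial\Omega$. There are at most $2k$ edges.

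For an edge $e$, let $|e|$ be its length and $\theta_e$ the fraction of points of $G$ whose route uses it. Then $\theta_e$ is nondecreasing along each route, and $\sum_e\theta_e|e|^2$ is the average of $\varphi_V$ over $G$. Put $\Gamma=\sum_e\sqrt{\theta_e}\,|e|$. Since $\varphi_V\le\varphi_P$, the Cauchy–Schwarz inequality gives
$$\Gamma^2\le2k\max_G\varphi_P.$$
It remains to prove that $\Gamma$ is at least a constant multiple of $\ln m$.

For $0<t\le1$, call $e$ *heavy* if $\theta_e\ge t$ and *light* otherwise. Define
$$L(t)=4+\sum_{e\text{ heavy}}|e|,\qquad M(t)=\sum_{e\text{ light}}\theta_e|e|.$$
We claim that
$$\sqrt t\,L(t)+\frac{M(t)}{\sqrt t}\ge\frac1{150}\qquad\text{for }m^{-2}\le t\le1.\tag{4}$$
Let $s=1/(150L(t))$. If $s<1/m$, the first term alone gives (4). So assume $s\ge1/m$.

The heavy edges together with $\partial\Omega$ form a connected network $H$ of total length $L(t)$. A closed walk of length $2L(t)$ traverses it, so at most $3L(t)/s$ discs of radius $2s$ cover its $s$-neighborhood. Each disc contains at most $(4sm+1)^2\le25s^2m^2$ points of $G$. Hence at most $75sL(t)m^2=m^2/2$ points of $G$ lie within distance $s$ of $H$.

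The route from each remaining point travels at least $s$ along light edges. Since $M(t)$ is the average light length of a route from $G$, we get $M(t)\ge s/2$. Thus $L(t)M(t)\ge1/300$, and (4) follows from the AM–GM inequality.

Now integrate (4) against $dt/t$. Integrating edge by edge gives
$$\int_0^1t^{-1/2}L(t)\,dt=8+2\Gamma,\qquad\int_0^1t^{-3/2}M(t)\,dt\le2\Gamma.$$
Therefore $8+4\Gamma\ge(\ln m)/75$. $\square$

To turn Lemma 2 into bumps we use a special case of the sharp $C^{1,1}$ Whitney extension theorem (Wells 1973; Le Gruyer 2009):

*If $Z\subseteq\mathbb R^d$ is closed and $\psi:Z\to\mathbb R$ satisfies $|\psi(x)-\psi(y)|\le|x-y|^2$, then $\psi$ extends to a $C^1$ function on $\mathbb R^d$ whose gradient is $4$-Lipschitz and vanishes on $Z$.*

**Lemma 3.** *For $d=2$ and all large $k$, some family of at most $2^{k^2}$ bumps hides height $\Delta=\alpha\ln^2k/(4k)$ from $k$ queries.*

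*Proof.* Cut $[0,1]^2$ into $k^2$ closed cells of side $1/k$. For each set $\mathcal C$ of at most $k$ cells, we construct one bump of height at least $\Delta$ whose gradient vanishes on these cells. This proves the lemma.

Let $P$ be the set of centers of the cells in $\mathcal C$, and take $x^*$ from Lemma 2. Form a complete graph whose vertices are the following *pieces*: the exterior $\mathbb R^2\setminus\Omega$, the cells of $\mathcal C$, and $\{x^*\}$. Weight each edge by the squared Euclidean distance between its two pieces.

On the union $Z$ of the pieces, let $\psi(x)$ be the graph distance from the exterior to a piece containing $x$. This is well defined because intersecting pieces are at distance $0$. It satisfies $|\psi(x)-\psi(y)|\le|x-y|^2$. Its extension $U$ is a bump with $\nabla U=0$ on $Z$.

A shortest simple path from $\{x^*\}$ to the exterior has at most $k+1$ edges. Replace each cell on it by its center, and end at a nearest point of $\partial\Omega$. The Euclidean length of each edge grows by at most $\sqrt2/k$. Hence
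$$\alpha\ln^2k/k\le\varphi_P(x^*)\le2\psi(x^*)+4(k+1)/k^2,$$
which gives $U(x^*)\ge\Delta$ for large $k$. $\square$

To finish, take $k=\lfloor K^{1/3}\rfloor$. Since $K\ge\ln(1/\varepsilon)$, we have $k\to\infty$ as $\varepsilon\to0$, uniformly in $\delta$. Use the family of Lemma 3, and let $b$ be the largest integer with $(\tau/b)^2\Delta>32\varepsilon$. Because $k\le\varepsilon^{-1/3}$, for small $\varepsilon$ we have
$$B=\Theta\Big(\frac{\ln^2k}{k\varepsilon}\Big)\qquad\text{and}\qquad B\ge\varepsilon^{-2/3}.$$
By Lemma 1, an algorithm with at most $(k+1)B/8=\Theta(\varepsilon^{-1}\log^2K)$ queries fails with probability at least
$$\min\{\tfrac12,\ 2^{-k^2-5}\varepsilon^{-2/3}\}.\tag{5}$$
This is positive, which settles $\delta=0$. For $\delta>0$, put $\Lambda=\ln(1/(\varepsilon\delta))$. Then $k^2\le\Lambda^{2/3}$ and $\Lambda$ is large, so $2^{-k^2-5}>\exp(-2\Lambda/3)=(\varepsilon\delta)^{2/3}$. Thus (5) is at least $\min\{\frac12,\delta^{2/3}\}>\delta$. This proves the lower bounds.

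### 3.2 Proof of Theorem 1: Sufficiency

We first show how to move in the coordinate $z=x+p$ at constant cost per step. We then build the roads.

**Following the graph of the subgradient.** For $z\in\mathbb R^d$, let $F_z(x)=f(x)+\frac12|x-z|^2$, with minimizer $x_z$ over $X$. Define
$$D_z(x)=F_z(x)-F_z(x_z),\qquad S(z,r)=\{x\in X:D_z(x)\le r^2\}.$$

**Lemma 4.** *For all $x\in X$, $z,z'\in\mathbb R^d$, $r>0$ and $\lambda\ge1$,*
$$\sqrt{D_{z'}(x)}\le\sqrt{D_z(x)}+|z-z'|,\tag{6}$$
$$S(z,\lambda r)\subseteq x_z+\lambda^2\big(S(z,r)-x_z\big).\tag{7}$$

*Proof.* Let $s=|z-z'|$. Strong convexity gives $D_z(y)\ge\frac12|y-x_z|^2$ on $X$. Therefore
$$\begin{aligned}D_{z'}(x)&=\max_{y\in X}\big[D_z(x)-D_z(y)+(z-z')\cdot(x-y)\big]\\&\le D_z(x)+s|x-x_z|+\max_y\big[s|y-x_z|-\tfrac12|y-x_z|^2\big]\\&\le D_z(x)+s\sqrt{2D_z(x)}+s^2/2=\big(\sqrt{D_z(x)}+s/\sqrt2\big)^2.\end{aligned}$$
Inclusion (7) follows from the convexity of $D_z$ and from $D_z(x_z)=0$. $\square$

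We cannot test membership in $S(z,r)$, since we see no values. We can nevertheless enclose it in a tight ellipsoid. For an ellipsoid $E=o+A\mathbb B$ with $A$ invertible, write $|g|_E=|A^{\mathsf T}g|$. Then $|g\cdot(x-y)|\le2|g|_E$ for $x,y\in E$. The *test points* of $E$ are the $2d$ points $o\pm A_i/(4d)$, where $A_1,\dots,A_d$ are the columns of $A$.

We use the shallow-cut lemma (Grötschel, Lovász, and Schrijver 1988, Section 3.3):

*There is $\gamma=\gamma(d)<1$ such that, for every $g\ne0$, the set $\{x\in E:g\cdot(x-o)\le|g|_E/(2d)\}$ lies in an explicitly computable ellipsoid $\mathrm{Cut}(E,g)$ of volume at most $\gamma\operatorname{vol}E$.*

> **Algorithm 1: Tighten$(z,r,E)$**
>
> *Input:* an ellipsoid $E\supseteq S(z,r)$.
>
> 1. If a test point $y$ lies outside $X$, choose $g\neq0$ with $g\cdot(x-y)\le0$ for all $x\in X$. Replace $E$ by $\mathrm{Cut}(E,g)$ and restart.
> 2. Query each test point $y$, obtaining $p_y$, and set $g_y=p_y+y-z\in\partial F_z(y)$.
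> 3. If some $y$ has $|g_y|_E>4dr^2$, replace $E$ by $\mathrm{Cut}(E,g_y)$ and restart.
> 4. Return $E$ and one of the pairs $(y,p_y)$, called the *anchor* of $(z,r)$.

**Lemma 5.** *Started from $E_0$, Algorithm 1 makes $O\big(1+\log\frac{\operatorname{vol}E_0}{\operatorname{vol}S(z,r)}\big)$ queries. Its output $E$ and anchor $a=(y,p)$ satisfy*
$$S(z,r)\subseteq E,\qquad\operatorname{vol}E=O(\operatorname{vol}S(z,r)),\tag{8}$$
$$D_z(y)\le8dr^2,\qquad R_a(x)\le17d\max\{r^2,D_z(x)\}\quad\text{for all }x\in X.\tag{9}$$

*Proof.* Let $x\in S(z,r)$. In Step 3,
$$g_y\cdot(x-y)\le F_z(x)-F_z(y)\le r^2<|g_y|_E/(4d).$$
In Step 1, $g\cdot(x-y)\le0$. Every test point satisfies $g\cdot(y-o)\le|g|_E/(4d)$ for all $g$. So both kinds of cut retain $x$, and $E\supseteq S(z,r)$ throughout. Each cut multiplies the volume by at most $\gamma$, and $\operatorname{vol}S(z,r)>0$ by (7). This bounds the number of queries.

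At termination, every test point $y$ lies in $X$. Since $x_z\in E$, it satisfies
$$D_z(y)\le g_y\cdot(y-x_z)\le2|g_y|_E\le8dr^2.$$
The convex hull of the test points thus lies in $S(z,\sqrt{8d}\,r)$, whose volume is at most $(8d)^d\operatorname{vol}S(z,r)$ by (7). This hull occupies a fixed fraction of $E$, which proves (8).

Finally, let $x\in X$ and $\lambda^2=\max\{1,D_z(x)/r^2\}$. By (7), $x-x_z\in\lambda^2(E-x_z)$. Hence $|g_y\cdot(x-y)|\le(2\lambda^2+2)|g_y|_E\le16d\lambda^2r^2$. It follows that
$$R_a(x)+\tfrac12|x-y|^2=F_z(x)-F_z(y)-g_y\cdot(x-y)\le17d\lambda^2r^2.\qquad\square$$

Put $\rho=6\sqrt d$. Call $(z,r)$ and $(z',r')$ *adjacent* if $\max\{r,r',|z-z'|\}\le\rho\min\{r,r'\}$.

**Lemma 6.** *Let $(z,r)$ and $(z',r')$ be adjacent, and let $E,a$ be the output of Algorithm 1 at $(z,r)$. Let $E_0$ be $E$ dilated about its center by the factor $8\rho^2$. Then $E_0\supseteq S(z',r')$, and Tighten$(z',r',E_0)$ makes $O(1)$ queries. Its anchor $a'$ satisfies $w(a,a')=O(r'^2)$.*

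*Proof.* By (6) and (7), and because $x_z\in E$,
$$S(z',r')\subseteq S(z,2\rho r)\subseteq x_z+4\rho^2(E-x_z)\subseteq E_0.$$
Symmetrically, $S(z,r)\subseteq S(z',2\rho r')$, so $\operatorname{vol}S(z,r)\le(4\rho^2)^d\operatorname{vol}S(z',r')$. With (8), this gives $\operatorname{vol}E_0=O(\operatorname{vol}S(z',r'))$. Lemma 5 now bounds the number of queries.

Let $y,y'$ be the points of the two anchors. By (6) and (9), both $D_z(y')$ and $D_{z'}(y)$ are $O(r'^2)$. By (9) again, so are $R_a(y')$ and $R_{a'}(y)$. $\square$

**The road network.** It suffices to achieve error $O(\varepsilon)$ when $\varepsilon=4^{-J}$, since changing $\varepsilon$ by a constant factor does not change the claimed orders.

Subdivide $[-2,2]^d$ dyadically, so that level $j$ has $2^{jd}$ cubes. For $1\le j\le J$, a *level-$j$ road* is the segment from the center of a level-$(j-1)$ cube to the center of one of its children. Its length is $2\sqrt d\,2^{-j}$.

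> **Algorithm 2: Survey$(m_1,\dots,m_J)$**
>
> *Input:* positive integers with $1\le m_j/m_{j+1}\le6$.
>
> 1. Divide each level-$j$ road into $m_j$ equal edges. At the far end $z$ of each edge, place a node $(z,r_j)$, where $r_j=2^{-j}/m_j$. Together with the root $(0,r_1)$, these nodes form a tree.
> 2. Run Tighten$(0,r_1,\mathbb B)$ at the root.
> 3. Moving away from the root, run Tighten at each node, starting from its parent's ellipsoid dilated by $8\rho^2$.

The leaves of the tree are the centers of the level-$J$ cubes.

**Lemma 7.** *Algorithm 2 has the following properties.*

1. *It makes $O(\sum_j2^{jd}m_j)$ queries.*
2. *The anchors at the two ends of a level-$j$ edge have gap $O(4^{-j}/m_j^2)$.*
3. *Let $c$ be feasible for its observations, possibly together with further pairs of $f$. If for some $u^*$ every leaf anchor has an offset within $\eta$ of $u^*$, then $\operatorname{osc}(f-h_c)\le2\eta+O(\varepsilon)$.*

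*Proof.* A level-$j$ edge has length $2\sqrt d\,r_j$, and $r_{j+1}/r_j\in[\frac12,3]$. So each node is adjacent to its parent. Lemma 6 gives the second claim, and shows that each node other than the root costs $O(1)$ queries. At the root, $F_0$ is $2$-Lipschitz on $X$, so $X=S(0,2)$. By (7), $\operatorname{vol}X\le(2/r_1)^{2d}\operatorname{vol}S(0,r_1)$. The root therefore costs $O(\log(4m_1))$ queries, and the first claim follows.

For the third claim, take any pair $a'=(x,q)$ of $f$, and put $z'=x+q\in[-2,2]^d$. For all $y\in X$,
$$F_{z'}(y)-F_{z'}(x)=R_{a'}(y)+\tfrac12|y-x|^2.$$
Hence $D_{z'}(x)=0$ and $R_{a'}\le D_{z'}$. Some leaf $(z,r_J)$ has $|z-z'|\le2\sqrt{d\varepsilon}$, and $r_J\le\sqrt\varepsilon$. Let $a=(y,p)$ be its anchor. By (6) and (9), $D_z(x)$ and $D_{z'}(y)$ are $O(\varepsilon)$. Hence $R_a(x)$ and $R_{a'}(y)$ are $O(\varepsilon)$ as well.

Thus every pair of $f$ has gap $O(\varepsilon)$ to some leaf anchor. By (2), every offset is at most $u^*+\eta+O(\varepsilon)$, and by (1) so is $h_c-f$. Conversely, for each $x$ the leaf anchor just found contributes at least $u^*-\eta-O(\varepsilon)$ to the maximum in (1). $\square$

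**Deterministic algorithms.** Let $c$ be any feasible vector, and let $u^*$ be the offset of the root anchor. The path from the root to a leaf uses one road of each level. Summing (2) along this path and applying Lemma 7 gives
$$\operatorname{osc}(f-h_c)=O\Big(\varepsilon+\sum_{j=1}^J\frac{4^{-j}}{m_j}\Big).\tag{10}$$

For $d\ge3$, take $m_j=6^{J-j}$. The sum in (10) is $\varepsilon\sum_j(2/3)^{J-j}\le3\varepsilon$. The number of queries is $O\big(2^{Jd}\sum_j(6/2^d)^{J-j}\big)=O(\varepsilon^{-d/2})$.

For $d=2$, take $m_j=J\,4^{J-j}$. The sum in (10) equals $\varepsilon$. The number of queries is $O(J^24^J)=O(\varepsilon^{-1}\log^2(1/\varepsilon))$.

**The randomized algorithm.** It remains to treat $d=2$ with $K=\ln(1/(\varepsilon\delta))<1/\varepsilon$. Let $I=\lceil\log_4K\rceil$, write $i=J-j$, and run Algorithm 2 with
$$m_j=\begin{cases}I\,4^i,&i\le I,\\ I\,4^I\,3^{i-I},&i>I.\end{cases}$$
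Then $\sum_j4^jm_j\le4^JI(I+4)=O(\varepsilon^{-1}\log^2K)$.

We next use stratified sampling, with one more query per edge. Suppose an edge leads from the anchor $(y,p)$ to the anchor $(y',p')$. Query an independent uniform point of the segment $[y,y']$, obtain $q$, and record $Y=q\cdot(y'-y)$.

Almost surely, $Y$ is the derivative of the convex function $t\mapsto f(y+t(y'-y))$ at the sampled parameter, whichever subgradient is returned. So, given the anchors, the variables $Y$ are independent and $\mathbb EY=f(y')-f(y)$. By monotonicity, $Y$ lies between $p\cdot(y'-y)$ and $p'\cdot(y'-y)$. The length of this interval is the gap of the two anchors, which at level $j$ is at most $C4^{-j}/m_j^2$ for a constant $C$.

Call $|\sum(Y-\mathbb EY)|$, summed over the edges of a road, the *error* of that road. If $i\le I$, the error is always at most $C4^{-j}/m_j=C\varepsilon/I$. If $i>I$, Hoeffding's inequality shows that, except with probability $2\exp(-2K)=2\varepsilon^2\delta^2$, the error is at most
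$$\frac{C4^{-j}}{m_j^2}\sqrt{m_jK}\le C\varepsilon\,4^i\,2^I\,m_j^{-3/2}\le C\varepsilon\Big(\frac4{\sqrt{27}}\Big)^{i-I}.$$
There are fewer than $4/(3\varepsilon)$ roads, so all these bounds hold together with probability at least $1-\delta$. Since $4<\sqrt{27}$, their sum over the levels is $O(\varepsilon)$.

Let $y_0$ be the point of the root anchor. For a leaf anchor at $y_\ell$, let $\hat c_\ell$ be the sum of the $Y$'s along its path from the root. In the event above, $|\hat c_\ell-f(y_\ell)+f(y_0)|=O(\varepsilon)$ for every leaf. By linear programming, choose a feasible $c$ that minimizes $\max_\ell|c_\ell-\hat c_\ell|$. The heights $f(x_i)-f(y_0)$ are feasible, so the minimum is $O(\varepsilon)$. All leaf offsets are therefore within $O(\varepsilon)$ of $-f(y_0)$, and Lemma 7 gives $\operatorname{osc}(f-h_c)=O(\varepsilon)$. This completes the proof of Theorem 1. $\blacksquare$

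### 3.3 Recovery with Zeroth-Order Information

For comparison, we record the first row of Table 1.

**Proposition 1.** *If each query also returns $f(x)$, the query complexity is $\Theta(\varepsilon^{-d/2})$ for all $d\ge2$ and $0\le\delta\le1/3$.*

*Proof.* Run Algorithm 2 with all $m_j=1$ and take $c_i=f(x_i)$. Lemma 7 applies with $\eta=0$. For the lower bound, use Lemma 1 with $k=0$ and a single bump. Its proof remains valid with values, because each answer still depends on at most one label and quiet blocks have no queries in their interiors. $\square$

## 4 Economic Application: Recovering a Valuation

A seller chooses prices rather than bundles, so he controls the gradient and observes the point. By conjugacy, this leaves the rates unchanged.

Let $X,\Pi\subseteq\mathbb B$ be convex bodies of bundles and prices. For instance, both may be the nonnegative part of $\mathbb B$. A *valuation* is a concave function on $X$ that has a supergradient in $\Pi$ at every point. A *price query* $p\in\Pi$ returns a maximizer of $v(x)-p\cdot x$ over $X$.

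**Theorem 2.** *The number of price queries needed to output $\hat v$ with $\Pr[\operatorname{osc}_X(v-\hat v)>\varepsilon]\le\delta$ for every valuation $v$ has the order given in Theorem 1, with constants depending on $X$ and $\Pi$.*

*Proof.* The indirect utility $W(p)=\max_{x\in X}[v(x)-p\cdot x]$ is convex and $1$-Lipschitz. A purchase $x$ at price $p$ reveals $-x\in\partial W(p)$. Theorem 1, applied on $\Pi$, yields $h$ with $\operatorname{osc}_\Pi(W-h)\le\varepsilon$ except with probability $\delta$. The supergradient assumption gives $v(x)=\min_{p\in\Pi}[W(p)+p\cdot x]$. Hence $\hat v(x)=\min_{p\in\Pi}[h(p)+p\cdot x]$ satisfies $\operatorname{osc}_X(v-\hat v)\le\operatorname{osc}_\Pi(W-h)$.

For the lower bound, fix interior points $x^\circ\in X$ and $p^\circ\in\Pi$. Choose $\lambda$ so large that $p^\circ+(4/\lambda)\mathbb B\subseteq\Pi$. Then choose a cube $Q\subseteq\mathbb B$ centered at $0$, so small that $p^\circ+Q\subseteq\Pi$ and $Q'=x^\circ-\lambda Q/2$ lies in the interior of $X$. For $f$ of the form (3), built on this cube, set
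$$W(p)=\lambda f(p-p^\circ)-x^\circ\cdot p,\qquad v(x)=\min_{p\in\mathbb R^d}[W(p)+p\cdot x].$$
Since $f$ is smooth and strongly convex, $v$ is differentiable and strictly concave, and $\nabla v$ is the inverse of $-\nabla W$. The bijection $\nabla f$ equals $y\mapsto y/2$ outside $Q$, so it maps $Q$ onto $Q/2$. Thus $\nabla v$ maps $Q'$ onto $p^\circ+Q$, and $\nabla v(x)=p^\circ+2(x^\circ-x)/\lambda$ outside $Q'$. In particular, $v$ restricted to $X$ is a valuation.

At a price $p\in p^\circ+Q$, the purchase is $-\nabla W(p)$. At any other price the purchase lies outside $Q'$, since an interior maximizer must have $\nabla v=p$. It then satisfies the first-order optimality condition for the valuation with all labels $0$, and so does not depend on the labels. Each price query can therefore be simulated with at most one gradient query to $f$.

Finally, $W(p)=\max_{x\in X}[v(x)-p\cdot x]$ on $p^\circ+Q$. An estimate of $v$ with error $\varepsilon$ thus yields an estimate of $f$ on $Q$ with error $\varepsilon/\lambda$. The lower bounds of Section 3.1 use only the error on $Q$, so they apply. $\square$
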